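\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{times,amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newcommand{\Pp}{\mathbb{P}}

\begin{document}

\title{The Tradeoff Between Type I and Type II Errors\\ in Hierarchical Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider binary hypothesis testing in an $M$-ary relay tree with $N$ leaves, in which each agent sends one of $D$ symbols to its supervisor. We bound the Type I and Type II error probabilities $(\alpha,\beta)$ over all strategies, including randomized ones in which every agent has its own rule. For $D=2$ we determine the optimal tradeoff up to a constant factor in the exponent. As one consequence, alternating majority has the optimal convergence rate for every even $M$, which closes a gap left by Zhang \emph{et al.} As another, for fixed $\alpha$ the best value of $\ln\beta^{-1}$ is $\Theta(N/(\ln N)^{\log_2(M/(M-1))})$. For $D\geq3$ we give a scheme in which $\beta$ decays exponentially in $N$ while $\alpha$ tends to $0$. We prove that the best value of $\ln\ln\alpha^{-1}$ is then $\Theta(\ln N/\ln\ln N)$. We find the leading constant exactly when $D=3$ or $M=2$, and within a factor of three otherwise.
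\end{abstract}

\section{Introduction}
A hierarchy of agents has to choose between two hypotheses. The $N$ agents at the bottom make measurements, and every other agent hears from $M$ subordinates. Each report is one of $D$ symbols, so information is lost at every level. The agent at the top may raise a false alarm (Type I error) or miss a detection (Type II error). We ask the following questions: Which pairs of error probabilities are attainable when the rules of the agents are unrestricted? Can either error probability decay exponentially in $N$, as it would without the hierarchy? If so, how small can the other one be?

\subsection{Related Work}
We review the results on trees that are closest to ours, and then the ideas that we borrow from the study of Boolean formulas.

\subsubsection{Hierarchical Tree Structure}
Let $P_N$ be the total error probability at the root. For binary messages, Kanoria and Montanari \cite{KM} show that every strategy satisfies
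\begin{equation}
\ln P_N^{-1}=O(N^{\log_M\frac{M+1}{2}}).
\label{eq:KM}
\end{equation}
Majority attains this rate when $M$ is odd. Zhang, Chong, Pezeshki, Moran, and Howard \cite{Z} derive bounds on both types of error for several particular rules, following the study of the case $M=2$ in \cite{Zbin}. For even $M$ and sufficiently accurate leaves, they show that majority with tie-breaking that alternates between levels gives
\begin{equation}
\ln P_N^{-1}=\Theta(N^{\log_M(\sqrt{M(M+2)}/2)}).
\label{eq:alt}
\end{equation}
They leave open whether another strategy attains \eqref{eq:KM}.

For non-binary messages, the scheme in \cite{Z} counts exactly for a fixed number of levels and then returns to one bit. The scheme in \cite{KM} quantizes a sum at every level and gives $\ln P_N^{-1}=\Omega(N^{1+\log_M(1-1/D)})$ for sufficiently accurate leaves. Both guarantees are sub-exponential for each type of error. The converse in \cite{KM} for $D\geq3$ requires a common rule that satisfies irreducibility assumptions, and the limits of agent-dependent rules are posed there as an open problem. Under the Neyman--Pearson criterion, Tay \emph{et al.} \cite{TTW} prove exponential decay of the Type II error in trees of bounded height.

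\subsubsection{Amplification by Boolean Formulas}
A relay tree with binary messages is a read-once formula. Error reduction by networks of AND and OR operations goes back to Moore and Shannon \cite{MS}, who bound the product of the two error exponents in terms of the network size; see also \cite{Val} and \cite{Bop}. Our binary strategy for fixed Type I error resembles the tribes function \cite{BL}. Our non-binary scheme stores a count on a logarithmic scale, an idea familiar from approximate counting \cite{Mor}.

\subsection{Contributions}
We extend the bounds of \cite{Z} from particular rules to the optimum over all rules, and we allow the two error probabilities $\alpha$ and $\beta$ to decay at different rates.
\begin{itemize}
\item[1)] For $D=2$ and every $M$, we determine the best value of $\ln\beta^{-1}$ as a function of $N$ and $\alpha$, up to a constant factor (Theorem \ref{thm:bin}).
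\item[2)] At the balanced point of this tradeoff, we find that \eqref{eq:alt} is optimal for even $M$, so no strategy attains \eqref{eq:KM}. For fixed $\alpha$, we find that the optimum is
\[
\ln\beta^{-1}=\Theta\left(N/(\ln N)^{\log_2\frac{M}{M-1}}\right).
\]
\item[3)] For every $D\geq3$, we construct a scheme with $\ln\beta^{-1}=\Omega(N)$ and $\alpha\to0$ (Theorem \ref{thm:scheme}). Three symbols are therefore necessary and sufficient for one error to decay exponentially while the other vanishes.
\item[4)] We prove a converse for arbitrary rules over any finite alphabet (Theorem \ref{thm:conv}). It shows that, subject to $\beta\leq e^{-EN}$ with a small constant $E>0$, the optimum is $\ln\ln\alpha^{-1}=\Theta(\ln N/\ln\ln N)$. If $D=3$ or $M=2$, it matches our scheme in the leading constant:
\[
\ln\ln\alpha^{-1}\sim(D-2)\max_{1\leq r<M}\left\{\ln(r+1)\log_M\frac Mr\right\}\frac{\ln N}{\ln\ln N},
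\]
where $r$ ranges over integers. Theorem \ref{thm:main} also covers slower rates of the form $\ln\beta^{-1}=N^{1-o(1)}$.
\end{itemize}

\section{Problem Formulation}
Fix integers $M,D\geq2$. The tree has height $k$ and $N=M^k$ leaves. The leaves are at level $0$, and each agent at level $n\geq1$ has $M$ children. Under hypothesis $H_j$, $j\in\{0,1\}$, the leaves make independent measurements with a common distribution $P_j$ on a finite set, and $\Pp_j$ denotes the resulting probability measure. We assume that $P_0\neq P_1$ and that both have full support. This includes the noisy binary leaves of \cite{Z}, and the leaves need not be accurate. We fix $\ell\geq\max\{1,\ln D\}$ such that all values of $P_0$ and $P_1$ are at least $e^{-\ell}$.

Each agent $v$ produces a message $Z_v\in\{0,\ldots,D-1\}$. A leaf computes it from its measurement, and any other agent computes it from the messages of its children. The message of the root is the decision, $0$ or $1$. A \emph{strategy} assigns a rule to every agent. The rules may differ among agents, depend on $k$, and use shared randomness that is independent of the hypothesis and the measurements. In a deterministic strategy, a given value of a message at level $n$ has either probability $0$ under both hypotheses or probability at least $e^{-\ell M^n}$ under both.

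The Type I and Type II error probabilities of a binary message $Z$ are $\Pp_0(Z=1)$ and $\Pp_1(Z=0)$. Those of a strategy are those of its root. We study three infima over all strategies:
\begin{itemize}
\item $\beta_N^*(\alpha)$, the least Type II error probability subject to Type I error probability at most $\alpha$;
\item $\alpha_N^*(\beta)$, defined in the same way with the two types exchanged;
\item $P_N^*$, the least total error probability under fixed positive priors.
\end{itemize}
Constants may depend on $M$, $D$, $P_0$, $P_1$, and the priors, but never on $k$ or on the strategy.

\section{Error Probability Bounds and Asymptotic Convergence Rates: Binary Messages}
In this section we bound the error probabilities of an arbitrary binary strategy one level at a time. We then match the bound with threshold rules and read off the convergence rates.

\subsection{Error Probability Bounds}
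We start with two lemmas that will also serve for larger alphabets. The first is a standard amplification fact (compare \cite{MS} and \cite{Zbin}).

\begin{Lem}
\label{lem:warm}
For every $\eta>0$, there are a level $k_0$ and deterministic binary rules, identical within each level, such that both error probabilities at level $k_0$ are at most $\eta$.
\end{Lem}
\begin{IEEEproof}
A leaf sends $1$ if its measurement is more likely under $P_1$ than under $P_0$. At a given level, let $p<q$ be the probabilities of sending $1$ under $H_0$ and $H_1$, and put $d=q-p$ and $s=p+q-1$. The next level takes the AND of its first two inputs if $s\geq0$, and their OR otherwise. The new values satisfy
\[
d'=d(1+|s|),\qquad |s'|=\left|1-\tfrac12\left((1+|s|)^2+d^2\right)\right|.
\]
By the first identity, $d$ is nondecreasing with a limit in $(0,1]$, and so $s\to0$. By the second, the limit of $d$ is $1$.
\end{IEEEproof}

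\begin{Lem}
\label{lem:det}
Suppose that a strategy has error probabilities at most $\alpha>0$ and $\beta>0$, and let $\zeta>0$. Then some deterministic strategy has error probabilities $\alpha'\leq(1+\zeta)\alpha$ and $\beta'\leq(1+1/\zeta)\beta$. If $D=2$, it can be chosen \emph{monotone}, by which we mean that every nonleaf rule is nondecreasing in each input and that no message below the root is constant.
\end{Lem}

The reduction to monotone rules comes from \cite{Tsi} and \cite[Lemma 3.4]{KM}. Appendix A contains a proof of the version stated here.

For the rest of this section let $D=2$. For integers $1\leq r\leq M/2$, define
\[
\gamma_r=\frac{\ln(1+1/(M-r))}{\ln(1+1/r)}\in(0,1],\qquad
\mu_r=(M+1-r)r^{\gamma_r}=(M-r)(r+1)^{\gamma_r}.
\]
The function $t\mapsto\ln(M+1-e^t)+\gamma_rt$ is concave and takes equal values at $\ln r$ and $\ln(r+1)$. Hence
\begin{equation}
(M+1-s)s^{\gamma_r}\leq\mu_r,\qquad s=1,\ldots,M.
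\label{eq:mu}
\end{equation}

The next proof sorts the children as in \cite[Lemma 3.2]{KM}. In addition, it measures the Type I error relative to the size of the subtree. This accounts for the false alarms that accumulate under the OR rule.

\begin{Prop}
\label{prop:bin}
Fix $r$, and write $\gamma=\gamma_r$ and $\mu=\mu_r$. For every sufficiently large $Q$ there is a constant $C$ with the following property. In a monotone strategy, consider a nonconstant message at level $n$ with error probabilities $(\alpha,\beta)$, and put
\[
u=-\ln(1-\alpha),\qquad x=\ln(QM^n/u),\qquad b=\ln\beta^{-1}.
\]
Then $b\leq C\mu^nx^{-\gamma}$.
\end{Prop}
\begin{IEEEproof}
For $s=1,\ldots,M$, the ratio of $-\ln(1-(1-e^{-t})^s)$ to $\min\{t,t^s\}$ is positive and continuous on $(0,\infty)$ and tends to $1$ at both ends. Let $c_1\in(0,1]$ be a lower bound for all these ratios, and take $Q\geq\ell\max\{e^2,M/c_1\}$. Since $u\leq\ell M^n$, we always have $x\geq\max\{2,\ln(M/c_1)\}$.

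We use induction on $n$. A leaf has $b\leq\ell$ and $u\geq e^{-\ell}$, so $C=\ell(\ell+\ln Q)$ suffices. For $n\geq1$, order the children so that $\alpha_1\geq\cdots\geq\alpha_M$, and hence $x_1\leq\cdots\leq x_M$. Let $s$ be the least integer such that the input consisting of $s$ ones followed by $M-s$ zeros produces $1$. Monotonicity and the induction hypothesis give
\[
\alpha\geq\alpha_s^s,\qquad b\leq\sum_{i\geq s}b_i\leq(M+1-s)C\mu^{n-1}x_s^{-\gamma}.
\]
The first inequality implies $u\geq c_1\min\{u_s,u_s^s\}$. Therefore
\[
x\leq\ln(M/c_1)+\max\left\{x_s,\ sx_s-(s-1)\ln(QM^{n-1})\right\}\leq\max\{2,s\}\,x_s.
\]
If $s\geq2$, the claim follows from \eqref{eq:mu}.

Suppose that $s=1$ and the rule is not OR. Then some input with a single one produces $0$, so the output is $0$ whenever the other $M-1$ children send $0$. Hence $b\leq(M-1)C\mu^{n-1}x_1^{-\gamma}$. Since $x\leq2x_1$, the claim follows from \eqref{eq:mu} with $s=2$.

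Finally, for the OR rule we have $b=\sum_ib_i$ and $u=\sum_iu_i$, so $e^{-x}$ is the average of the $e^{-x_i}$. The function $t\mapsto(\ln t^{-1})^{-\gamma}$ is concave on $(0,e^{-2}]$, because its second derivative has the sign of $\gamma+1-\ln t^{-1}$. Jensen's inequality gives $b\leq MC\mu^{n-1}x^{-\gamma}$, and $M\leq\mu$ by \eqref{eq:mu}.
\end{IEEEproof}

We now show that these bounds, taken together, are tight. Let
\[
\lambda=\sqrt{\lfloor(M+1)^2/4\rfloor},\qquad
\Phi_k(X)=\min_{1\leq r\leq M/2}\mu_r^kX^{-\gamma_r}.
\]

\begin{Theorem}
\label{thm:bin}
Let $D=2$ and fix $\bar\alpha\in(0,1)$. There are constants $c,C>0$ such that, for all large $k$ and all $0<\alpha\leq\bar\alpha$ with $\ln(N/\alpha)\leq c\lambda^k$,
\[
c\,\Phi_k\left(\ln\frac N\alpha\right)\leq\ln\frac1{\beta_N^*(\alpha)}\leq C\,\Phi_k\left(\ln\frac N\alpha\right).
\]
\end{Theorem}
\begin{IEEEproof}
Put $X=\ln(N/\alpha)$. We take $c\leq1$, so that $1\leq X\leq N$ for large $k$. Since $\mu_r\geq M$, we have $\Phi_k(X)\geq1$.

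For the upper bound, take a strategy with Type I error probability at most $\alpha$ and Type II error probability $\beta$, which is necessarily positive. Apply Lemma \ref{lem:det} with $(1+\zeta)\bar\alpha<1$. If the resulting decision is constant, then it is $0$ and $\beta'=1$. Otherwise the root has $u\leq\alpha'/(1-\alpha')\leq Q\alpha$ for a large constant $Q$. Thus $x\geq X$, and Proposition \ref{prop:bin}, applied for each $r$, gives $\ln(1/\beta')=O(\Phi_k(X))$. In both cases,
\[
\ln(1/\beta)\leq\ln(1/\beta')+\ln(1+1/\zeta)=O(\Phi_k(X)).
\]

For the lower bound, write the error probabilities of a message as $2^{-M}e^{-A}$ and $2^{-M}e^{-B}$. \emph{Threshold $s$} is the rule that sends $1$ when at least $s$ inputs are $1$. By the union bound, it has the following effect on identically distributed inputs:
\[
A'\geq sA\ \ (s\geq2),\qquad A'\geq A-\ln M\ \ (s=1),\qquad B'\geq(M+1-s)B\ \ (s\leq M-1).
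\]
Use Lemma \ref{lem:warm} to obtain $A,B\geq1$ at a fixed level $k_0$. Put $n=k-k_0$, and take $c$ small enough that $X\leq\lambda^{n-1}$. Since $\lambda\leq\lfloor M/2\rfloor+1$, there is $r\leq M/2$ with $r^n\leq X\leq(r+1)^n$. Let $j\geq0$ be the least integer such that $Y=r^{n-j}(r+1)^j\geq X$. Then $j\leq n$ and $Y\leq2X$.

If $M\geq3$, then $r+1\leq M-1$. We use threshold $r+1$ for $j$ levels and then threshold $r$ for $n-j$ levels. If $M=2$, then $2j\leq n$. We use $j$ pairs of levels, each an OR followed by an AND, and then $n-2j$ levels of OR. Each pair gives $A'\geq2A$ and $B'\geq2B$. In either case the root has $A\geq Y-n\ln M\geq\ln\alpha^{-1}$ and
\[
B\geq(M+1-r)^{n-j}(M-r)^j=\mu_r^nY^{-\gamma_r}\geq\tfrac12\mu_r^{-k_0}\Phi_k(X).
\]
Decreasing $c$ if necessary completes the proof.
\end{IEEEproof}

\subsection{Asymptotic Convergence Rates}
The two ends of the range in Theorem \ref{thm:bin} correspond to the Bayesian and Neyman--Pearson criteria.

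\begin{Cor}
\label{cor:total}
For $D=2$, we have $\ln(1/P_N^*)=\Theta(N^{\log_M\lambda})$. In particular, the rate \eqref{eq:alt} is optimal for every even $M$.
\end{Cor}
\begin{IEEEproof}
Take the geometric mean of \eqref{eq:mu} at $s=\lfloor(M+1)/2\rfloor$ and $s=\lceil(M+1)/2\rceil$. This gives $\mu_r\geq\lambda^{1+\gamma_r}$, with equality for $r=\lfloor M/2\rfloor$. Hence $\Phi_k(c\lambda^k)=\Theta(\lambda^k)$. Choose $\alpha$ with $\ln(N/\alpha)=c\lambda^k$. Then $\alpha$ and $\beta_N^*(\alpha)$ are both $e^{-\Theta(\lambda^k)}$, which shows that the rate is attainable. Conversely, every strategy has Type I error probability above $\alpha$ or Type II error probability at least $\beta_N^*(\alpha)$.
\end{IEEEproof}

\begin{Cor}
\label{cor:NP}
For $D=2$ and fixed $\alpha\in(0,1)$, we have
$\ln(1/\beta_N^*(\alpha))=\Theta(N/(\ln N)^{\log_2\frac M{M-1}})$.
\end{Cor}
\begin{IEEEproof}
We have $\mu_1=M$ and $\gamma_1=\log_2\frac M{M-1}$. For $r\geq2$, we have $\gamma_r>\gamma_1$, so $\mu_r\geq(M-1)2^{\gamma_r}>M$. Since $X=\Theta(k)$, the minimum in $\Phi_k(X)$ is attained at $r=1$ for large $k$.
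\end{IEEEproof}

\begin{Rem}
Exchanging the hypotheses in Theorem \ref{thm:bin} gives the other half of the tradeoff. If we write $\ln\alpha^{-1}=N^{\rho_0}$ and $\ln\beta^{-1}=N^{\rho_1}$, the optimal pairs $(\rho_0,\rho_1)$ form, in the limit, the polygonal line through the points $(\log_Ms,\log_M(M+1-s))$, $s=1,\ldots,M$.
\end{Rem}
\begin{Rem}
The converse in Corollary \ref{cor:total} alone can also be obtained by multiplying inequalities (12) and (13) of \cite{KM}, although that paper states only \eqref{eq:KM}.
\end{Rem}

\section{Non-binary Message Alphabets}
From now on $D\geq3$, and we put $m=D-2$. A scheme that returns to one bit at regular intervals, as in \cite{Z}, is a binary strategy on a tree of larger degree. By Corollary \ref{cor:NP}, it cannot give exponential decay. Our scheme postpones each loss of information until that loss has become cheap.

Fix an integer $1\leq r<M$. Give the symbols the weights $w_0=0$ and $w_j=(r+1)^{j-1}$ for $1\leq j\leq m+1$. We use two operations.
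\begin{itemize}
\item \emph{Counting}: on inputs $z_1,\ldots,z_M$, output the largest symbol $j$ with $w_j\leq\sum_iw_{z_i}$.
\item \emph{Shifting}: replace the symbol $j$ by $\max\{j-1,0\}$.
\end{itemize}
For example, when $D=3$ and $r=1$, the three symbols stand for no alarm, one alarm, and at least two alarms. Shifting then discards a lone alarm.

We track the tails of a message by union bounds, in the manner of \cite[Lemma 4.1]{KM}. Say that $Z$ satisfies $\mathcal S(A,B,s,\theta)$ if $\Pp_1(Z=0)\leq e^{-B}$ and
\[
\Pp_0(Z\geq j)\leq e^{-Aw_j}\quad(1\leq j\leq m+1),\qquad
\Pp_1(Z\leq j)\leq e^{-B(1-s\theta^{m-j})}\quad(1\leq j\leq m).
\]

\begin{Prop}
\label{prop:step}
Let $A,B\geq0$, $0<s\leq1$, and $0<\theta\leq1/(2M)$. Put $\rho=r/M+\theta$ and $c_2=2M^2\ln2$.
\begin{itemize}
\item[(i)] If $M$ conditionally independent inputs satisfy $\mathcal S(A,B,s,\theta)$, then the result of counting satisfies $\mathcal S(A-M\ln D,\,MB-c_2,\,\rho s,\,\theta)$.
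\item[(ii)] If $Z$ satisfies $\mathcal S(A,B,s,\theta)$ with $s\leq2^{-m}\theta$, and if $\theta/2\leq\theta'\leq\theta$, then the result of shifting satisfies $\mathcal S((r+1)A,\,B(1-\theta^m/2),\,1,\,\theta')$.
\end{itemize}
\end{Prop}
\begin{IEEEproof}
(i) Let $j\geq1$. Each input vector with output at least $j$ has $\Pp_0$-probability at most $e^{-Aw_j}$. There are at most $D^M$ such vectors and $w_j\geq1$, which gives the bound under $H_0$.

The output is $0$ only if all inputs are $0$, and this has $\Pp_1$-probability at most $e^{-MB}$. Now let $1\leq j\leq m$. Put $p_j=s\theta^{m-j}$ and $p_0=0$, so that $p_{j-1}\leq\theta p_j$. If the output is at most $j$, then all inputs are at most $j$, and at least $M-r$ of them are at most $j-1$. Under $H_1$ this has probability at most
\[
2^Me^{-B[r(1-p_j)+(M-r)(1-p_{j-1})]}\leq2^Me^{-MB(1-\rho p_j)}\leq e^{-(MB-c_2)(1-\rho p_j)}.
\]
The last step uses $1-\rho p_j\geq1/(2M)$.

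(ii) The bounds under $H_0$ hold because $w_{j+1}=(r+1)w_j$ for $1\leq j\leq m$ and the symbol $m+1$ no longer occurs. Under $H_1$, the new message is at most $j$ exactly when $Z\leq j+1$. For $j=0$ we use $s\theta^{m-1}\leq\theta^m/2$. For $1\leq j<m$ we use $s\theta^{m-j-1}\leq(\theta')^{m-j}$. For $j=m$ the required bound equals $1$.
\end{IEEEproof}

The \emph{counting scheme} is specified by $r$ and a sequence with $\theta_1=1/(2M)$ and $\theta_i/2\leq\theta_{i+1}\leq\theta_i$. Up to a fixed level $k_0$ it uses the rules of Lemma \ref{lem:warm}, and the agents at level $k_0$ send the symbol $m$ in place of $1$. The remaining levels are divided into consecutive \emph{epochs}. The length $t_i$ of epoch $i$ is the least integer with
\begin{equation}
(r/M+\theta_i)^{t_i}\leq2^{-m}\theta_i.
\label{eq:t}
\end{equation}
All agents in an epoch count, and those at its last level also shift. The root decides $1$ if the symbol it obtains is nonzero.

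\begin{Theorem}
\label{thm:scheme}
There is a choice of $k_0$, independent of $k$ and of the sequence $(\theta_i)$, for which the following holds. If the root lies in epoch $i$, then the counting scheme has
\[
\ln\alpha^{-1}\geq(r+1)^{i-1},\qquad
\ln\beta^{-1}\geq M^{-k_0}N\exp\Big(-\sum_{l\leq i}\theta_l^m\Big).
\]
\end{Theorem}
\begin{IEEEproof}
Since $\theta_l\geq2^{-l}/M$ and $r/M+\theta_l\leq1-1/(2M)$, we have $t_l\leq1+2M\ln(2^{m+l}M)$. We can therefore fix a constant $A_1$ such that, for every allowed sequence,
\[
A_1\geq1+M\ln D\sum_{l\geq1}t_l(r+1)^{1-l}.
\]
By Lemma \ref{lem:warm}, choose $k_0$ so that the messages at level $k_0$ satisfy $\mathcal S(A_1,4c_2,1,\theta_1)$. We apply Proposition \ref{prop:step} at each later level. By \eqref{eq:t}, part (ii) applies at the end of every epoch. Throughout epoch $i$, the parameter $A$ is at least
\[
(r+1)^{i-1}\Big(A_1-M\ln D\sum_{l\leq i}t_l(r+1)^{1-l}\Big)\geq(r+1)^{i-1}.
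\]

Counting multiplies $B$ by $M(1-c_2/(MB))$. Shifting in epoch $l$ multiplies it by $1-\theta_l^m/2\geq\max\{7/8,e^{-\theta_l^m}\}$. Starting from $4c_2$, the parameter $B$ thus grows by a factor of at least $2(7/8)^2>3/2$ per level. The terms $c_2/(MB)$ sum to at most $3/8$, so the product of the factors $1-c_2/(MB)$ is at least $1/2$. At the root, $B\geq2c_2M^{k-k_0}\exp(-\sum_{l\leq i}\theta_l^m)$. Finally, $\alpha\leq e^{-A}$, $\beta\leq e^{-B}$, and $2c_2\geq1$.
\end{IEEEproof}

\begin{Rem}
Take $\theta_i=9/(2M(i+2)^2)$. This sequence is summable and gives $t_i=O(\ln(i+1))$. Hence a single sequence of rules, which does not depend on the height, gives $\ln\beta^{-1}=\Omega(N)$ and $\ln\ln\alpha^{-1}=\Omega(\ln N/\ln\ln N)$.
\end{Rem}

\section{Asymptotic Optimality of the Counting Scheme}
In this section we prove a converse for all strategies and compare it with Theorem \ref{thm:scheme}. The comparison involves the constants
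\[
\kappa=\max_{1\leq r<M}\ln(r+1)\ln\frac Mr,\qquad
\bar\kappa=\begin{cases}\kappa,&D=3,\\[2pt]
\displaystyle\sum_{r=1}^{M-1}\ln\Big(1+\frac1r\Big)\ln\frac Mr,&D\geq4,\end{cases}
\]
where $r$ is an integer. Note that $\bar\kappa=\kappa$ also when $M=2$.

\subsection{Error Probability Bounds}
We attach a potential to each agent and show that it grows by at most about $(D-2)\bar\kappa$ per level. The potential depends on a large parameter $K$. In this subsection, $o(1)$ refers to $K\to\infty$ and is uniform over heights, strategies, and agents.

\subsubsection{The Potential}
Put
\[
L=\ln K,\qquad\sigma=L^{-1/4},\qquad\delta=e^{\sqrt L}/K,\qquad h=2\ln L,
\]
and define, for $p\geq0$,
\[
f(p)=\frac1\sigma\ln\left(1+\Big(\frac{\min\{p,1/L\}}\delta\Big)^\sigma\right),\qquad T=f(1/L).
\]
The function $f$ is nondecreasing and concave, with $f(0)=0$ and maximum $T=(1+o(1))L$. For $c\geq1$ and $t\geq0$ we have $1+ct\leq c(1+t)$ and $1+ct\leq(1+t)^c$. Hence
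\begin{equation}
f(sp)\leq f(p)+\ln s,\qquad f(sp)\leq s^\sigma f(p)\qquad(s\geq1).
\label{eq:f}
\end{equation}
We also have, uniformly in $d\geq0$,
\begin{equation}
hf(Md)\leq Kd/2+o(1).
\label{eq:small}
\end{equation}
Indeed, if $Kd\leq e^{\sqrt L/2}$, the left side is at most $h\sigma^{-1}M^\sigma e^{-L^{1/4}/2}=o(1)$. Otherwise it is at most $hT\leq Kd/2$ for large $K$.

Fix a deterministic strategy and an agent $v$ at level $n$. For each symbol $z$ that $v$ sends with positive probability, let
\[
a_v(z)=-\ln\Pp_0(Z_v=z),\qquad b_v(z)=1-\ln\Pp_1(Z_v=z).
\]
Put $\underline x=\ln\ln D$ and $\bar x_n=\ln(\ell M^{n+1})$. For $x\geq\underline x$, define
\[
G_v(x)=\min\{b_v(z):a_v(z)\leq e^x\}.
\]
Under each hypothesis some symbol has probability at least $1/D$. So $G_v$ is well defined, and its least value is at most $1+\ln D$. It is a nonincreasing, right-continuous step function with at most $D$ values, all in $[1,(\ell+1)M^n]$. It is constant for $x\geq\bar x_{n-1}$.

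An output symbol is at least as likely as any input vector that produces it. If the children of $v$ are $1,\ldots,M$, it follows that
\begin{equation}
G_v\Big(\ln\sum_ie^{x_i}\Big)\leq\sum_iG_i(x_i)\qquad(x_1,\ldots,x_M\geq\underline x).
\label{eq:sub}
\end{equation}
The \emph{potential} $V_v$ is the maximum, over $x\in[\underline x,\bar x_n]$, of
\begin{equation}
V_v(x)=K\ln\frac{G_v(x)}{M^n}+Tx+\int_x^{\bar x_n}\left[T-f\Big(1-\frac{G_v(y)}{G_v(x)}\Big)\right]dy.
\label{eq:V}
\end{equation}
The integrand is nonnegative, and $V_v(x)$ is constant on each step of $G_v$. The first two terms measure the quality of one binary test based on $Z_v$. The integral gives partial credit for stricter tests whose Type II exponents are nearly as large.

\subsubsection{Step-wise Growth}
The following proposition is the main step of the converse.

\begin{Prop}
\label{prop:V}
For large $K$, every agent $v$ either satisfies $V_v\leq2K\ln L$, or is a nonleaf agent whose children satisfy
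\[
V_v\leq\max_iV_i+(D-2)\bar\kappa+o(1).
\]
\end{Prop}
\begin{IEEEproof}
Let $I_0$ be a step of $G_v$ on which \eqref{eq:V} is maximal, and let $B$ be the value of $G_v$ there. Let $I_1,\ldots,I_J$ be the later steps in $[\underline x,\bar x_n]$, so that $J\leq D-1$. Let $I_j$ have right endpoint $\xi_j$, length $\tau_j$, and value $B(1-p_j)$, where $0=p_0<p_1<\cdots<p_J<1$. Then
\begin{equation}
V_v=K\ln\frac B{M^n}+T\xi_0+\sum_{j=1}^J\tau_j(T-f(p_j)).
\label{eq:Vsum}
\end{equation}
Moving $x$ from $I_0$ to $I_j$ changes the first term of \eqref{eq:V} by $K\ln(1-p_j)$. It increases the sum of the other two terms by at least $\tau_jf(p_j)$, since the argument of $f$ becomes $0$ on $I_j$ and decreases on later steps. Maximality therefore gives
\begin{equation}
\tau_jf(p_j)\leq-K\ln(1-p_j)\leq\frac{Kp_j}{1-p_j},\qquad j=1,\ldots,J.
\label{eq:opt}
\end{equation}

\emph{Case I}: $B\leq L$. For large $K$ this case includes all leaves. Since $T\leq K$,
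\[
V_v\leq K\ln(L/M^n)+T\bar x_n\leq K\ln L+T\ln(\ell M)\leq2K\ln L.
\]

\emph{Case II}: $\xi_0<\underline x+h$. The terms of the sum in \eqref{eq:Vsum} with $p_j\geq1/L$ vanish. For the others, concavity gives $f(p_j)\geq LTp_j$, so \eqref{eq:opt} gives $\tau_jT\leq2K/L$. Hence
\[
V_v\leq K\ln(\ell+1)+T(\underline x+h)+2DK/L\leq2K\ln L.
\]

\emph{Case III}: $B>L$ and $x_0:=\xi_0-h\geq\underline x$. The last value of $G_v$ is at most $1+\ln D$. Thus $J\geq1$ and $f(p_J)=T$, and \eqref{eq:Vsum} becomes
\begin{equation}
V_v=K\ln\frac B{M^n}+T\xi_{J-1}-\sum_{j=1}^{J-1}\tau_jf(p_j).
\label{eq:parent}
\end{equation}
We compare this with a weighted average over the children. For $y\geq x_0$, define
\[
S=\sum_iG_i(x_0),\qquad d=1-\frac BS,\qquad\pi_i=\frac{G_i(x_0)}S,\qquad q_i(y)=1-\frac{G_i(y)}{G_i(x_0)},
\]
\[
q(y)=\sum_i\pi_iq_i(y),\qquad F(y)=\sum_i\pi_if(q_i(y))\leq f(q(y)).
\]
Since $x_0+\ln M<\xi_0$, inequality \eqref{eq:sub} gives $S\geq B$, and so $0\leq d<1$. The entropy of $(\pi_i)$ is at most $\ln M$, so
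\[
\sum_i\pi_i\ln G_i(x_0)\geq\ln(S/M)\geq\ln(B/M)+d.
\]
Evaluate \eqref{eq:V} at $x_0$ for each child, and discard the part of the integral beyond $\xi_{J-1}\leq\bar x_{n-1}$. Averaging with the weights $\pi_i$, we obtain
\begin{equation}
\max_iV_i\geq K\ln\frac B{M^n}+Kd+T\xi_{J-1}-\int_{x_0}^{\xi_{J-1}}F(y)\,dy.
\label{eq:children}
\end{equation}

It remains to bound the integral. Put $\epsilon=-\ln(1-M/L^2)$ and $\hat p_j=p_j+d(1-p_j)$. We claim that, for $0\leq j<J$, integers $1\leq r\leq M$, and $y\geq x_0$,
\begin{equation}
y+\ln r<\xi_j-\epsilon\quad\Longrightarrow\quad q(y)\leq\frac Mr\hat p_j.
\label{eq:q}
\end{equation}
To see this, apply \eqref{eq:sub} with argument $y$ for the $r$ children with the largest $\pi_iq_i(y)$, and with argument $x_0$ for the others. Since $Me^{x_0}\leq(M/L^2)e^{\xi_j}$, we have $re^y+Me^{x_0}<e^{\xi_j}$. Hence $B(1-p_j)\leq S(1-rq(y)/M)$, which rearranges to \eqref{eq:q}.

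The intervals $[\xi_j-\epsilon,\xi_j)$, $0\leq j<J$, contribute at most $D\epsilon T=o(1)$ to the integral. On $[x_0,\xi_0-\epsilon)$ we have $q\leq Md$ by \eqref{eq:q}. By \eqref{eq:small}, this interval contributes at most $Kd/2+o(1)$.

The rest of the range lies in the possibly empty intervals $I_j'=[\xi_{j-1},\xi_j-\epsilon)$, $1\leq j<J$. For $y\in I_j'$, let
\[
r(y)=\min\{M,\lceil e^{\xi_j-\epsilon-y}\rceil-1\}\geq1.
\]
By \eqref{eq:q} and \eqref{eq:f}, we have $F(y)-f(\hat p_j)\leq\ln(M/r(y))$. For each $r<M$, the set of $y\in I_j'$ with $r(y)=r$ has length at most $\ln(1+1/r)$. For $D\geq4$ this proves
\begin{equation}
\int_{I_j'}\big(F(y)-f(\hat p_j)\big)\,dy\leq\bar\kappa+o(1).
\label{eq:flux}
\end{equation}
For $D=3$, inequality \eqref{eq:flux} is proved in Appendix B. Moreover, \eqref{eq:f}, the inequality $(1+t)^\sigma\leq1+\sigma t$, and \eqref{eq:opt} give
\[
\tau_jf(\hat p_j)\leq\tau_jf(p_j)\Big(1+\sigma d\,\frac{1-p_j}{p_j}\Big)\leq\tau_jf(p_j)+\sigma Kd.
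\]
We add these estimates and use $J-1\leq D-2$ and $D\sigma\leq1/2$:
\[
\int_{x_0}^{\xi_{J-1}}F(y)\,dy\leq\sum_{j=1}^{J-1}\tau_jf(p_j)+Kd+(D-2)\bar\kappa+o(1).
\]
Substituting this in \eqref{eq:children} and comparing with \eqref{eq:parent} completes the proof.
\end{IEEEproof}

\begin{Theorem}
\label{thm:conv}
Let $D\geq3$ and let $K$ be large. For every height $k$, every strategy with error probabilities $\alpha<1/(2D)$ and $\beta<1/2$ satisfies
\[
T\ln\ln\frac1{2\alpha}+K\ln\frac{\ln\beta^{-1}}N\leq\big((D-2)\bar\kappa+o(1)\big)k+2K\ln\ln K.
\]
\end{Theorem}
\begin{IEEEproof}
Both $\alpha$ and $\beta$ are positive, because if one were $0$ the other would be $1$. Lemma \ref{lem:det} gives a deterministic strategy with $\alpha'\leq2\alpha<1/D$ and $\beta'\leq2\beta<1$. Both of its decisions have positive probability. By Proposition \ref{prop:V} and induction on the level, the potential of its root $v$ is at most the right side above.

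For $\underline x\leq x<\ln\ln(1/\alpha')$, only the decision $0$ has $a_v\leq e^x$. Thus $G_v(x)=1+\ln(1/\beta')\geq\ln\beta^{-1}$. Drop the integral in \eqref{eq:V} and let $x$ increase to $\ln\ln(1/\alpha')$. This shows that the potential is at least the left side.
\end{IEEEproof}

\subsection{Asymptotic Convergence Rates}
We write the constraint on the Type II error as $\ln\beta^{-1}\geq Ne^{-\Lambda}$. A constant $\Lambda$ corresponds to exponential decay, and $\Lambda=o(k)$ corresponds to $\ln\beta^{-1}=N^{1-o(1)}$.

\begin{Theorem}
\label{thm:main}
Let $M\geq2$ and $D\geq3$. There is a constant $\Lambda_0\geq1$ such that the following holds uniformly over $\Lambda\geq\Lambda_0$ as $k/\Lambda\to\infty$. With $\beta=\exp(-Ne^{-\Lambda})$,
\[
\big((D-2)\kappa-o(1)\big)\frac k{\ln(k/\Lambda)}\leq\ln\ln\frac1{\alpha_N^*(\beta)}\leq\big((D-2)\bar\kappa+o(1)\big)\frac k{\ln(k/\Lambda)}.
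\]
The two sides agree asymptotically if $D=3$ or $M=2$.
\end{Theorem}
\begin{IEEEproof}
For the lower bound, use the counting scheme with an $r$ that attains $\kappa$ and with
\[
\theta_i=\max\{2^{-i}/M,\theta_*\},\qquad\theta_*=(\Lambda/(2k))^{1/m}.
\]
This sequence is allowed when $k/\Lambda$ is large. There are at most $k$ epochs, so $\sum_{l\leq i}\theta_l^m\leq1+\Lambda/2$. By Theorem \ref{thm:scheme}, the Type II constraint holds if $\Lambda\geq\Lambda_0:=2+2k_0\ln M$.

As a function of $\theta_i$, the length in \eqref{eq:t} is bounded on compact subsets of $(0,1/(2M)]$. It is asymptotic to $\ln\theta_i^{-1}/\ln(M/r)$ as $\theta_i\to0$. Hence
\[
\max_it_i\leq(1+o(1))\frac{\ln(k/\Lambda)}{m\ln(M/r)}.
\]
The root lies in an epoch of index at least $(k-k_0)/\max_it_i$. The Type I bound in Theorem \ref{thm:scheme} now gives the lower bound.

For the upper bound, note that $\beta\to0$ and that we need only consider strategies with $\alpha<1/(2D)$. Apply Theorem \ref{thm:conv} with $K=(k/\Lambda)/\ln(k/\Lambda)$. Then $T\sim\ln(k/\Lambda)$, $K\Lambda=o(k)$, and $K\ln\ln K=o(k)$. Therefore $T\ln\ln(1/(2\alpha))\leq((D-2)\bar\kappa+o(1))k$. The result follows because $\ln\ln(1/\alpha)\leq1+\ln\ln(1/(2\alpha))$.
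\end{IEEEproof}

Taking $\Lambda$ constant and substituting $k=\log_MN$ gives the following.

\begin{Cor}
Let $D\geq3$, fix $0<E\leq e^{-\Lambda_0}$, and put $\alpha^*=\alpha_N^*(e^{-EN})$. Then $\ln\ln(1/\alpha^*)=\Theta(\ln N/\ln\ln N)$. If $D=3$ or $M=2$, then
\[
\ln\ln\frac1{\alpha^*}\sim\frac{(D-2)\kappa}{\ln M}\cdot\frac{\ln N}{\ln\ln N}.
\]
In particular, for $M=2$ we have $\ln(1/\alpha^*)=2^{(D-2+o(1))\ln N/\ln\ln N}$.
\end{Cor}

\begin{Rem}
In the remaining cases $\bar\kappa\leq3\kappa$. Indeed, for $D\geq4$,
\[
\bar\kappa=\tfrac12\ln^2M+\tfrac12\sum_{r=1}^{M-1}\ln^2(1+1/r)\leq\tfrac12\ln M\ln(2M).
\]
For $M\geq4$, compare this with $\kappa\geq\frac14\ln^2M$, obtained from $r=\lfloor\sqrt M\rfloor$. For $M=3$, compare it with $\kappa\geq\ln2\ln3$.
\end{Rem}

\section{Concluding Remarks}
We have determined the optimal tradeoff between the two error probabilities in $M$-ary relay trees with binary messages, and with it the optimal Bayesian and Neyman--Pearson convergence rates for every $M$. With a third symbol, one error probability can decay exponentially. We have found how small the other can then be, with the exact leading constant for ternary messages and for binary trees.

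Several questions are not settled here. For $M\geq3$ and $D\geq4$, the two constants in Theorem \ref{thm:main} differ. For $D\geq3$, our results concern the ends of the tradeoff and do not identify the optimal rate of the total error probability. We have also not found the largest exponent $E$ that is attainable with a given alphabet.

\appendices
\section{Proof of Lemma \ref{lem:det}}
\begin{IEEEproof}
A randomized strategy is a mixture of deterministic ones, of which there are finitely many. Choose a deterministic strategy that minimizes the risk $\alpha'/\alpha+\zeta\beta'/\beta$. Its risk is at most $1+\zeta$, which proves the first claim.

Let $D=2$. We modify the rules from the leaves upward without increasing the risk. We maintain
\begin{equation}
0<\Pp_0(Z_v=1)<\Pp_1(Z_v=1)<1
\label{eq:inf}
\end{equation}
for all processed agents below the root. When we reach $v$, let $R$ be the likelihood ratio of its input, $H_1$ against $H_0$. This ratio is nonconstant. If $v$ is not a leaf, it is strictly increasing in each input bit, by \eqref{eq:inf}.

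With all other rules fixed, conditional independence shows that the risk has the form $g+g_0\Pp_0(Z_v=1)+g_1\Pp_1(Z_v=1)$. It is minimized by sending $1$ exactly when $g_0+g_1R<0$. If necessary, exchange the two output symbols and compensate at the parent, so that this rule is nondecreasing in $R$. No exchange is needed at the root, where $g_1<0$.

If the rule is constant and $v$ is not the root, let the parent use that constant in place of $Z_v$, and give $v$ any nonconstant rule that is a nondecreasing function of $R$. Every such rule satisfies \eqref{eq:inf}. At a nonleaf agent, a nondecreasing function of $R$ is nondecreasing in each input, as required.
\end{IEEEproof}

\section{Proof of \eqref{eq:flux} for Ternary Messages}
\begin{IEEEproof}
For $D=3$, the only case to consider is $J=2$ and $j=1$. Write $p=\hat p_1>0$. The function $F$ is a nondecreasing, right-continuous step function. If $F\leq f(p)$ on $I_1'$, there is nothing to prove. Otherwise let $y_*$ be the first point of $I_1'$ with $F(y_*)>f(p)$, and put $r_*=r(y_*)$. Since $F\leq T$, we have $p<1/L$. Since $F(y_*)\leq f(p)+\ln(M/r_*)$, we have $r_*<M$. The definition of $r(y)$ then shows that the part of $I_1'$ to the right of $y_*$ has length at most $\ln(r_*+1)$. So it suffices to prove, uniformly on that part,
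\begin{equation}
F(y)\leq f(p)+\ln(M/r_*)+o(1).
\label{eq:goal}
\end{equation}

Let $\omega>0$ be the total weight $\sum\pi_i$ of the children with $q_i(y_*)>0$. By \eqref{eq:q}, we have $q\leq Mp$ on $I_1'$. Jensen's inequality and \eqref{eq:f} give
\[
f(p)<F(y_*)\leq\omega f(Mp/\omega)\leq\omega^{1-\sigma}M^\sigma f(p).
\]
Hence $\omega\geq M^{-\sigma/(1-\sigma)}=1-o(1)$.

Fix $y\in I_1'$ with $y\geq y_*$, and let $\nu$ be the total weight of the children with $q_i(y)\neq q_i(y_*)$. If such a child has $q_i(y_*)>0$, then $G_i$ takes three different values at $x_0$, $y_*$, and $y$. As there are only three symbols, $G_i(y)$ is the least value of $G_i$, which is at most $1+\ln3$. Since $S>L$, this child has
\[
\pi_i=\pi_iq_i(y)+G_i(y)/S\leq\pi_iq_i(y)+(1+\ln3)/L.
\]
Consequently,
\[
\nu\leq1-\omega+Mp+M(1+\ln3)/L=o(1).
\]
The children with $q_i(y)=q_i(y_*)$ have $\sum\pi_iq_i(y)\leq q(y_*)\leq Mp/r_*$. We apply Jensen's inequality to the two groups separately, and then \eqref{eq:f}:
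\begin{align*}
F(y)&\leq(1-\nu)f\Big(\frac{Mp}{r_*(1-\nu)}\Big)+\nu f\Big(\frac{Mp}\nu\Big)\\
&\leq f(p)+(1-\nu)\ln\frac M{r_*(1-\nu)}+\nu\ln\frac M\nu.
\end{align*}
The terms with a factor $\nu$ are omitted if $\nu=0$. Since $\nu=o(1)$, this proves \eqref{eq:goal}. The integral in \eqref{eq:flux} is therefore at most $\ln(r_*+1)\ln(M/r_*)+o(1)\leq\kappa+o(1)$.
\end{IEEEproof}

\end{document}
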